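# BISECTION IS NEARLY BEST FOR A SUM OF MANY UNIMODAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

#### SUMMARY

A function of $d$ variables is a sum of $d$ unimodal functions of one variable each, and only exact values of the sum can be observed. We ask how many observations a nonrandomized procedure needs, in the worst case, to locate the maximum. Bisecting all the variables together costs $d+1$ observations per halving of the ranges. We show that no procedure lowers this cost by more than $O(d^{-1/11})$. If each variable takes $2^k$ values, with $k\ge2$ and $d\ge k-2$, exactly $(d+1)k-1$ observations are needed. Both lower bounds hold even for strictly concave terms.

---

Kiefer [1] and Johnson [2] proved that Fibonacci search is the best nonrandomized way to locate the maximum of a unimodal function of one variable. It spends about $1.44$ observations per halving of the interval. Johnson contrasts it with the conventional method, which spends two, placed close together at the midpoint.

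Suppose now that $d$ independent settings contribute additively to one measured total. Fibonacci search on each setting in turn costs $1.44d$ observations per halving. The conventional method can share its midpoint observation among all the variables, so it costs only $d+1$. This is smaller as soon as $d\ge3$. Can a cleverer plan save the shared observation, or do better still? Counting bits does not decide this. Each observation is a real number, it may change every variable at once, and it may be combined linearly with all earlier ones.

Witzgall [3] treated concave functions of one variable. Krolak and Cooper [4] extended Fibonacci search to several variables without proving optimality. The closest work is that of Anikin, Gornov, Zarodnyuk and Gasnikov [5], who study a class containing our sums. They prove halving optimal when only gradient signs are seen, and they give a lower bound for binary comparisons. Neither result bounds procedures that see values. For exact values of general convex functions, Kerger [6] determines the dependence on dimension up to logarithms. Like his proof, ours uses the standard device of an opponent who keeps a convex family of functions consistent with the answers. I know of no earlier lower bound with a sharp constant for sums of unimodal functions.

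**Definition.** A function $F(x)=g_1(x_1)+\dots+g_d(x_d)$ is a *unimodal sum* if each $g_i$ increases strictly up to a point $s_i$ and decreases strictly from $s_i$ on. Let $Q(d,L)$ be the least number of values of $F$ with which a nonrandomized sequential procedure can always enclose $s=(s_1,\dots,s_d)$ in a box of unit sides, when the domain is $[0,L]^d$.

Logarithms are to base 2.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $L>1$,*
$$\bigl(d+1-Cd^{-1/11}\bigr)\log L\ \le\ Q(d,L)\ \le\ (d+1)\bigl(1+\lfloor\log L\rfloor\bigr).$$
*The lower bound holds even if the $g_i$ are known to be strictly concave.*

For the upper bound, observe the center $c$ of the current box, and the $d$ points obtained by increasing one coordinate by a small $\eta$. If increasing $x_i$ raises $F$, then $s_i>c_i$. Otherwise $s_i<c_i+\eta$. After $k$ rounds the sides are at most $2^{-k}L+2\eta$, so $k=1+\lfloor\log L\rfloor$ suffices.

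For the lower bound we first remove the numerical values from the problem. Write $[z]$ for the unit mass at $z$. An observation at $y$ applies to $F$ the functional $e_y=([y_1],\dots,[y_d])$. We may assume that the observed $e_y$ are linearly independent, since a dependent observation has a known answer. A point is *used* in variable $i$ once it has been the $i$th coordinate of an observation, and it is *new* on the first such occasion.

An opponent supplies the answers. He holds closed intervals $J_1,\dots,J_d$, initially $[0,L]$. After seeing $y$ and before answering, he may shrink one of them; this is a *cut*. A *relation* is a nonzero linear combination $\ell=(\ell_1,\dots,\ell_d)$ of the observed $e_y$, including the current one, in which every $\ell_i$ is supported in $J_i$ and has total mass zero.

**Lemma 1.** *Suppose that no relation remains whenever the opponent answers. Then he can answer so that, at every stage, each point of $J_1\times\dots\times J_d$ is the maximum point of a strictly concave unimodal sum agreeing with all the answers.*

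*Proof.* Let $\mathcal C$ be the convex cone of sums in which each $g_i$ is concave, piecewise linear, and maximal at every point of $J_i$. Cuts only enlarge $\mathcal C$. Its linear span consists of the sums of continuous piecewise linear functions constant on the respective $J_i$. A nonzero combination of the $e_y$ annihilates this span exactly when it is a relation. So if there is no relation after $n$ observations, the image $\mathcal C_n\subset\mathbb R^n$ of $\mathcal C$ under evaluation has nonempty interior.

The opponent keeps the vector of answers in this interior. He can do so because the projection of $\mathcal C_{n+1}$ to $\mathbb R^n$ contains $\mathcal C_n$, and the interior of a full-dimensional convex set projects onto the interior of its projection.

Now take $s$ in the box. For small $\eta>0$, some $G\in\mathcal C$ takes the value (answer) $+\,\eta|y-s|^2$ at every observed $y$. Then $G(x)-\eta|x-s|^2$ is the required sum. ∎

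If there was no relation before the observation $y$, there is at most one after it, up to a factor. We write it as
$$\ell=e_y-\sigma,$$
where $\sigma$ is a combination of earlier observations. Any cut that removes a point of the support of some $\ell_i$ destroys it. If $y_i$ is new, then $y_i$ belongs to the support of $\ell_i$.

We now describe a randomized opponent. Fix a procedure that always succeeds within $Q(d,L)$ observations. We may suppose $d$ large, by the choice of $C$. Put
$$\epsilon=d^{-1/11},\qquad m=\lceil2\log(1/\epsilon)\rceil,\qquad \delta=2^{-m-4}\epsilon,\qquad K=\lceil\epsilon^{-5}\rceil .$$
Thus $\delta$ is of order $\epsilon^3$, and $\log d=O(1/\epsilon)$. All implied constants are absolute.

The *width* $w$ of a relation is the largest value of $|z-\operatorname{mid}J_i|/|J_i|$, over all $i$ and all $z$ in the support of $\ell_i$. Each observation has one of three types, and is assigned a *loss* $\omega$.

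- *Narrow:* there is a relation with $w\le\delta$. The opponent takes an $i$ with $\ell_i\ne0$ and an unused point $c$ between two points of its support. If $J_i=[a,b]$, he keeps $[a,c]$ or $[c,b]$, with probabilities proportional to their lengths. Put $\gamma=|c-\operatorname{mid}J_i|/|J_i|\le\delta$ and $\omega=2\gamma^2$.
- *Medium:* there is a relation with $\delta<w\le\frac12-\epsilon$. Put $\omega=2w$.
- *Wide:* there is a relation with $w>\frac12-\epsilon$, or there is none. Put $\omega=1$.

When a medium or wide observation has a relation, the opponent removes a support point attaining $w$. He does so by keeping the fraction $\frac12+(1-\epsilon)w$ of its interval, at the far end.

Let $n$ be the number of observations made, $n_0$ the number of narrow ones, $n_1=n-n_0$, and $\Omega$ the total loss. At each observation the expected decrease in the logarithm of the volume of the box is at most $1-(1-3\epsilon)\omega$. For a narrow observation this holds because the binary entropy of $\frac12+\gamma$ is at most $1-2\gamma^2$. For the others it follows from $\log(1+x)\ge x$ on $[0,1]$. By Lemma 1, $n\le Q(d,L)$ and the final volume is at most 1. Hence
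$$\mathbb E n\ \ge\ d\log L+(1-3\epsilon)\,\mathbb E\Omega. \tag{1}$$
We shall prove
$$\mathbb E n\ \le\ (1+O(\epsilon))\,d\,\mathbb E\Omega. \tag{2}$$
Together these give $\mathbb E\Omega\ge(1-O(\epsilon))\log L$, and then (1) gives the theorem. The idea of (2) is that each narrow cut consumes a used point near the middle of an interval, and a unit of loss supplies only about $d$ such points.

Divide time into *epochs*. An epoch ends with its $d^2$th observation or its $K$th non-narrow observation, whichever comes first. Let $R$ be the number of completed epochs, and put $X=n_0+d\Omega$. We have $n_1\le\Omega/(2\delta)$ and $R\le n/d^2+n_1/K$. Also $\Omega\ge1$, because the first observation is wide. Therefore
$$n_1=O(\epsilon^2X),\qquad dR=O(\epsilon^2X),\qquad d\le X. \tag{3}$$

A used point of variable $i$ becomes permanently *marked* when any of the following occurs:

- it lies in the support of $\ell_i$ for a narrow relation $\ell$;
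- variable $i$ receives a non-narrow cut;
- an epoch ends.

Each variable thus has at most $K$ unmarked used points. A narrow cut of $[a,b]$ at $c$ is *clean* if every marked point of $[a,b]$ is within $r=\epsilon(b-a)/4$ of $a$, $c$ or $b$.

**Lemma 2.** *The expected number of unclean narrow cuts is $O(\epsilon)\,\mathbb EX$.*

*Proof.* Declare all used points of a variable *stale* whenever an epoch ends, or the variable receives a non-narrow cut, or its last $m$ cuts were narrow and all kept the same side (left or right). A given narrow cut begins such a run with conditional probability at most $(\frac12+\delta)^{m-1}=O(\epsilon^2)$. By (3), the expected number of declarations, summed over the variables, is $O(\epsilon^2)\,\mathbb EX$.

We claim that a narrow cut of an interval $J$ containing no stale point is clean. Let $z\in J$ be marked. It was marked by a narrow relation when the interval was some $J^0\supseteq J$, and no declaration has been made in this variable since. If $J^0=J$, then $|z-c|\le2\delta|J|$, as required. Otherwise $J^0$ was cut at a point $c^0$ with $|z-c^0|\le2\delta|J^0|$. Let $J^1,J^2,\dots$ be the succeeding intervals, all produced by narrow cuts. For $t\le m$ we have $|J^t|\ge(\frac12-\delta)^m|J^0|\ge2^{-m-1}|J^0|$, so
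$$|z-c^0|\le\epsilon|J^t|/4 .$$
Thus a cut of $J^t$ that keeps $z$ also keeps the endpoint $c^0$. Since $m$ such cuts would cause a declaration, $J=J^t$ for some $t\le m$, and $c^0$ is an endpoint of $J$. The claim follows.

Let $u$ be the number of stale points in $J_i$. A declaration raises $\log(1+u)$ by at most $\log(1+d^2)$, because every used point not yet stale was first used in the current epoch. No cut increases $u$. If $u\ge1$, a narrow cut leaves an expected value of $1+u$ at most $1+2u/3\le\frac56(1+u)$. By concavity it lowers $\log(1+u)$ by at least $\log\frac65$ in expectation. So the expected number of narrow cuts made with $u\ge1$ is $O(\epsilon^2\log d)\,\mathbb EX$. ∎

A variable becomes *fresh* when it receives a clean cut. It ceases to be fresh at any wide observation, at the end of the epoch, at a cut of this variable other than a clean one, or when a medium observation has a new point in this variable.

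For a medium observation $y$, let $T$ be the set of variables in which $y_i$ is new. Let $T'\subseteq T$ consist of those that were fresh just before $y$. The next lemma says that an earlier observation, or even a linear combination of them, survives a random cut only about half the time.

**Lemma 3.** *Given the history before an epoch, with probability at least $1-1/d$ every medium observation of that epoch satisfies*
$$|T|+|T'|\le(1+O(\epsilon))\,d .$$

*Proof.* For each observation $u$ of the epoch, let $v_u$ be its relation if it has one, and its functional otherwise. For a medium observation $y$ with relation $\ell=e_y-\sigma$, write
$$\sigma=\sigma^0+\sum_u\theta_uv_u ,$$
where $\sigma^0$ comes from earlier epochs and $u$ runs over the observations of the epoch before $y$. Collect the coefficients of the non-narrow observations in a vector $\theta\in\mathbb R^K$, padded with zeros.

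A clean cut of variable $i$ has two *test sets*, $(a+r,c-r)$ and $(c+r,b-r)$. One is kept and the other is discarded. To each test set $A$ attach the linear form
$$f_A(\theta)=\sum_u\theta_u\,v_{u,i}(A),$$
summed over the non-narrow observations of the epoch that precede the cut. Both forms are known before the random choice is made. At that time $A$ contains no marked point. Hence $\sigma_i(A)$ equals $f_A(\theta)$ plus the contribution of the observations after the cut.

Consider only the clean cuts made after the last wide observation preceding $y$, or from the start of the epoch if there is none. All subsequent $v_u$ are narrow or medium relations. Two facts follow.

(a) If $i\in T$, every discarded test set $A$ of variable $i$ has $f_A(\theta)=0$. Indeed, later relations have no support in $A$. Neither has $\sigma_i=[y_i]-\ell_i$, which is supported in the current $J_i$.

(b) If $i\in T'$, the test set $A$ kept at the last cut of variable $i$ has $f_A(\theta)=1$. Indeed, $A$ contains all points of $J_i$ at distance at least $\epsilon|J_i|$ from its ends. So it contains the supports of the $i$th components of all later relations, each of mass 0, and the support of $\sigma_i$, of mass 1.

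Call one of these cuts a *trial* if its variable has not yet failed and at least one of its two forms is nonzero at $\theta$. The trial *fails* if the discarded form is nonzero, and *succeeds* otherwise. Let $D$ and $S$ be the numbers of failures and successes before $y$. By (a), $D\le d-|T|$. By (a) and (b), $S\ge|T'|$. It suffices to show that $S\le D+O(\epsilon d)$.

Since $\theta$ depends on the outcomes, we need a bound valid for all $\theta$ at once. We count zero patterns by linear independence, a familiar device (compare [7]). List the forms of the epoch in order of appearance; there are at most $2d^2$. Call a form *special* if it vanishes at $\theta$ and is not in the span of earlier special forms. There are at most $K$ special forms. A form vanishes at $\theta$ exactly when it lies in the span of the special forms up to and including its own position.

Thus the starting time and the positions of the special forms give a rule that announces, before each random choice, which forms are to count as zero. There are at most $Z=(d^2+1)(2d^2+1)^K$ such rules. Fix any one, and define trials by its announcements. Each trial then fails with conditional probability at least $\frac12-\delta$. With $\mu=\epsilon(1+2\delta)/(1-2\delta)$, the quantity
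$$(1+\epsilon)^S(1-\mu)^D$$
is therefore a nonnegative supermartingale starting at 1. By the maximal inequality, it ever reaches $dZ$ with probability at most $1/(dZ)$. So with probability at least $1-1/d$, for all rules and at all times,
$$S\le(1+O(\epsilon))D+O(\epsilon^{-1}K\log d)\le D+O(\epsilon d).$$
The last step uses $D\le d$ and $\epsilon d=\epsilon^{-10}$. ∎

We can now prove (2). For $z\in J_i$ put
$$h(z)=\frac{2\operatorname{dist}(z,\text{ends of }J_i)}{|J_i|},$$
and put $h(z)=0$ outside $J_i$. Let $p(t)=\min(t,1-t)$. Let $\beta_i$ be the largest value of $h$ at a used point, or 0 if there is none. The *credit* of variable $i$ is
$$\sum_{z\text{ used, unmarked}}p(h(z))\ +\ \begin{cases}(2\beta_i-1)_+&\text{if }i\text{ is fresh},\\ \beta_i&\text{otherwise.}\end{cases}$$
The total credit starts at zero and is never negative. Marking points can only lower it. Ending freshness raises it by $p(\beta_i)$. A new point $z$ in a variable that is not fresh raises it by at most
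$$p(h(z))+(h(z)-\beta_i)_+\ \le\ \max\{p(h(z)),\,1-\beta_i\}. \tag{4}$$
We account for each kind of change, treating cuts separately from the observations that cause them.

*Wide observations.* By (4), each variable gains at most $p(\beta_i)+\max\{p(h(z)),1-\beta_i\}\le1$. The total gain is at most $d=d\omega$.

*Medium observations.* Let $i\in T$. The support of $\ell_i$ contains $y_i$ and a point used earlier, so both $h(y_i)$ and the previous $\beta_i$ are at least $1-2w$. Ending freshness adds at most $2w$, and by (4) so does the new point. The total gain is at most $\omega(|T|+|T'|)$, which is at most $(1+O(\epsilon))d\omega$ unless the epoch is exceptional in Lemma 3. An exceptional epoch adds at most a further $Kd$. By (3), the expected sum of these excesses is at most $K\,\mathbb E(R+1)=O(\epsilon)\,\mathbb EX$.

*Narrow observations.* A new point is marked at once, and $\beta_i\ge1-2\delta$ already holds. During the life of one interval $\beta_i$ does not decrease, so such points add at most $4\delta$ altogether. There are at most $d+n$ intervals, and the total gain is $O(\epsilon X)$.

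*Non-narrow cuts and ends of epochs.* After a non-narrow cut the variable has credit at most 1. The end of an epoch adds at most $\frac12$ per variable. By (3), the total gain is $O(\epsilon X)$.

*Narrow cuts.* Let the sums below run over the unmarked used points of $J_i=[a,b]$. Before the cut the credit is at least $\sum p(h(z))+1-4\delta$. Let $h'$ refer to the new interval. After a clean cut every marked point has $h'<\frac12$. Since $p(t)+(2t-1)_+=t$, the new credit is then at most $\sum h'(z)$. After an unclean cut it is at most $1+\sum h'(z)$. Moreover,
$$\mathbb E\,h'(z)=\frac{2\operatorname{dist}(z,\{a,c,b\})}{b-a}\ \le\ \frac{2\operatorname{dist}(z,\{a,\frac{a+b}2,b\})}{b-a}+2\gamma\ =\ p(h(z))+2\gamma .$$
There are at most $K$ terms, and $2K\gamma\le2d\gamma^2+K^2/(2d)=d\omega+O(\epsilon)$. So the expected change in credit is at most $-1+d\omega+O(\epsilon)$, with 1 added if the cut is unclean.

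Adding these changes and using Lemma 2, we obtain
$$0\ \le\ d\,\mathbb E\Omega-\mathbb En_0+O(\epsilon)\,\mathbb E(n_0+d\Omega).$$
Hence $\mathbb En_0\le(1+O(\epsilon))\,d\,\mathbb E\Omega$. With (3) this gives (2), and Theorem 1 is proved. No effort has been made to improve the exponent $1/11$.

#### The Discrete Case

Let $q(d,N)$ be the least number of observations with which a nonrandomized procedure can always identify $s$, for a unimodal sum on $\{1,\dots,N\}^d$. The number $q(1,N)$ is given by Johnson's Theorem 2: $n$ observations suffice exactly when $N\le F_{n+1}-1$, where $F_0=F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

**Theorem 2.** *Let $k=\lceil\log N\rceil\ge2$. For every $d\ge1$,*
$$q(1,N)+(d-1)k\ \le\ q(d,N)\ \le\ (d+1)k-1 .$$
*If $N=2^k$ and $d\ge k-2$, then*
$$q(d,N)=(d+1)k-1 .$$
*The lower bounds hold even for strictly concave terms.*

*Proof.* Halve all the ranges $k-2$ times, comparing two adjacent middle points in each variable and sharing one observation per round. At most four points remain in each range. Observe the point formed by the second points of the ranges (the first, if a range has only one). In each variable compare it with the third point, and then compare the better of the two with its other neighbor. This takes at most $(d+1)(k-2)+2d+1=(d+1)k-1$ observations.

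For the lower bounds use Lemma 1 with intervals having integer ends. The procedure cannot stop until each is a single point. Let the *rank* of an interval containing $M$ integers be $\lceil\log M\rceil$. If $z<z'$ lie in the support of $\ell_i$, then the part of $J_i$ below $z'$ and the part above $z$ together contain all its integers. So the opponent can always destroy a relation by a cut keeping at least half of them, and such a cut lowers the rank by at most one.

Consider the following finite game in one variable. A searcher names new points of the current range. Whenever two named points $z<z'$ lie in the range, the other player keeps either the part below $z'$ or the part above $z$. A strategy for the searcher is a valid search procedure. So the other player can make the game last at least $q(1,N)$ moves.

Our opponent follows that strategy in variable 1, so that $J_1$ holds at most one used point after each answer. If an observation has a new point in $J_1$, any relation is supported in variable 1 on the two used points, and the prescribed cut destroys it. At any other observation $\ell_1=0$, and he cuts another variable, keeping at least half. Each of the other variables needs at least $k$ cuts. This proves the first lower bound.

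Now let $N=2^k$ and $d\ge k-2$. The opponent destroys each relation without lowering any rank if he can. Otherwise he makes a cut keeping at least half. Call an observation *idle* if it lowers no rank. Exactly $dk$ observations are not idle, so we must find $k-1$ idle ones.

Suppose there are at most $k-2$. The first observation is idle and causes no cut. So at most $k-3$ variables are cut at idle observations, and some variable $j$ never is. Its intervals contain $2^k,2^{k-1},\dots$ integers in turn. Let $Z_t$ be the middle pair of the interval with $2^t$ integers.

At an observation that is not idle, $\ell_j$ is zero or is supported on the current middle pair. Indeed, any other support point could be removed while keeping more than half. In particular, each $Z_t$ has been used by the time its interval is cut. The pairs $Z_k,\dots,Z_2$ are disjoint, because a surviving point of an earlier pair is an endpoint of the current interval.

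Take the first observation whose $j$th coordinate lies in $Z_t$, where $2\le t\le k$. That coordinate is new. If the observation were not idle, the support of $\ell_j$ would contain it and hence would equal $Z_t$. But the other point of $Z_t$ has not been used. So the observation is idle. This gives $k-1$ distinct idle observations, a contradiction. ∎

In particular, $q(d,N)/d$ tends to $\lceil\log N\rceil$ as $d\to\infty$, for every fixed $N\ge3$. One variable with $2^{14}$ values requires 20 observations. For twelve such variables, Fibonacci searches sharing their first observation take 229, while the true minimum is 181.

Some restriction on $d$ is necessary for the exact formula. With $d=2$ and $N=32$, Fibonacci searches take 13 observations, where the formula would give 14. For fixed $d$ and large $N$, Theorem 2 places the cost per halving above $d+0.44$. Its exact value for fixed $d\ge2$ is not determined here. In particular, it remains open whether the best exploration in two variables is still Fibonaccian.
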